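# A rigorous and nearly optimal lower confidence bound for the expectation of a censored positive random variable

Claude

*Autonomous unpublished manuscript*

**Abstract:** We construct a finite sample lower confidence bound (LCB) for the expectation of a positive, possibly unbounded, random variable observed under unknown right censoring. When no observation is censored it equals Gaffke's bound, and so dominates all the order statistic bounds of Gat. For every sample size, distribution and censoring law, its expected shortfall is within a constant factor of that of any other rigorous LCB. The factor depends only, and logarithmically, on one tuning parameter. When this parameter grows slowly the bound is asymptotically efficient, under conditions that are close to necessary.

## 1. Introduction

A sample from an unknown distribution on $[0,\infty)$ supports rigorous lower bounds for the expectation, with no assumption on the tail. Gat [7, Theorem 1] obtained a family of such bounds from confidence regions for the cdf, as Anderson [1] had done for bounded variables. The bound of Gaffke [6] is at least as large as each of them [10], and its validity was recently proved by Vlassis and Thomas [13]. Ming et al. [11] show that it is asymptotically efficient for bounded data, although small improvements are possible.

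These results require complete observations, and Gat asks for an extension to random censoring. Applying the bounds to the censored values is valid but inconsistent. The usual alternative, a normal approximation for the Kaplan–Meier mean [8], has no finite sample guarantee and fails even asymptotically under heavy censoring. The small sample methods for censored data in [2, 5, 9] concern the cdf, and the guarantees in [2, 9] involve the censoring law.

We give a bound with three properties.

- It is rigorous under arbitrary independent censoring, and equals Gaffke's bound on every uncensored sample (Theorem 1).
- At every sample size and distribution, its expected shortfall is of the smallest order available to any rigorous LCB, even one that knows the censoring law and is tuned to that distribution (Theorem 2). Only a finite mean is assumed.
- It attains the optimal normal limit under nearly necessary conditions (Theorem 3).

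The construction rests on statistics whose expectations are at most the *powers* of the mean. Without censoring these are the elementary symmetric means used in the SymPol test (see [11]). Gaffke's bound is also applied to auxiliary statistics in [12]. Our martingale calculations follow Gill [8], and the comparison with competitors through nearby alternatives follows [3, 4].

## 2. Setup and theorem

Let $X,X_1,\dots,X_n$ be IID on $[0,\infty)$, with $S(x)=\mathbf P(X>x)$ and $\mu=\mathbf EX$. Let $C=(C_1,\dots,C_n)\in[0,\infty]^n$ be independent of them, with any joint law. We observe $Y_i=\min(X_i,C_i)$ and $\delta_i=\mathbf 1\{X_i\le C_i\}$. Fix $\alpha\in(0,1)$.

**Bounds for complete data.** Gat's bound is
$$B_u=\sum_{i=1}^n(1-u_i)(X_{(i)}-X_{(i-1)}),\qquad X_{(0)}=0.$$
Its level is $p_u=\mathbf P(U_{(i)}\le u_i\text{ for all }i)$, where $\mathbf U=(U_{(i)})$ are uniform order statistics. Gaffke's bound is
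$$G_\alpha(x_1,\dots,x_b)=\sup\Big\{\theta:\mathbf P\Big(\sum_{i=1}^bD_ix_i<\theta\Big)\le\alpha\Big\},$$
where $(D_0,\dots,D_b)$ is Dirichlet$(1,\dots,1)$. We use two known results, stated here in terms of $G_\alpha$.

- **(G1)** ([13]; see [11, Theorem 2.1]) If $\xi_1,\dots,\xi_b\ge0$ are independent with means at most $\theta$, then $\mathbf P(G_\alpha(\xi)>\theta)\le\alpha$.
- **(G2)** ([11, Theorem 2.3]) For $1\le t\le b$, $G_\alpha(x)^t\ge\alpha\,e_t(x)/\binom bt$, where $e_t$ is the elementary symmetric polynomial of degree $t$.

**The power statistics.** Sort a block of $b$ observations by $Y$, with uncensored observations first among ties. Give them the risk numbers $R_i=b,b-1,\dots,1$ in that order. For $x\in[0,\infty)^t$ put
$$\nu(z)=\#\{i:Y_i>z\},\qquad I_x(z)=\#\{j:x_j\ge z\},$$
and define
$$V(x)=\mathbf 1\{I_x(z)\le\nu(z)\text{ for all }z\ge0\}\prod_{i:\delta_i=1}\Big(1-\frac{I_x(Y_i)}{R_i}\Big),\qquad W_t=\int V(x)\,dx.$$
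Set $W_0=1$. Then $W_1$ is the area under the Kaplan–Meier curve up to the largest observation, and $W_t=0$ for $t>b$.

In an uncensored block with $x_1\ge\dots\ge x_t$, the product telescopes and $V(x)=\prod_j(\nu(x_j)-j+1)_+/(b-j+1)$. This is the probability that $t$ draws without replacement exceed $x_1,\dots,x_t$ respectively. Hence $W_t=e_t(Y)/\binom bt$ for such a block.

**The bound.** Fix an integer $k\ge2$. Let $n_0$ be the number of observations that precede the first censored one in the order of the indices, with $n_0=n$ if none is censored.

If $n_0\ge n/2$, set $B=G_\alpha(Y_1,\dots,Y_{n_0})$. Otherwise use only the last $n'=n-n_0-1$ observations, and set $B=\max(B_1,B_2)$, where:

- $B_1$ is computed from two consecutive blocks of size $\lfloor n'/2\rfloor$, as
$$B_1=\max_{t\ge1}\ \min_{i=1,2}\Big(\frac{\alpha}{2k}W_t^{(i)}\Big)^{1/t}.$$
- $B_2$ is computed from $k$ consecutive blocks of size $b=\lfloor n'/k\rfloor$, with $t=\lceil b^{1/2}k^{-1/4}\rceil$, as
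$$B_2=G_{\alpha-\alpha/k}\big(W_t^{(1)},\dots,W_t^{(k)}\big)^{1/t}.$$

Each of $B_1,B_2$ is taken to be zero if its blocks are empty or if $n_0\ge n/2$.

**Theorem 1.** *For all $n$ and $k$, all distributions of $X$ and all laws of $C$,*
$$\mathbf P(B>\mu)\le\alpha.$$
*On every uncensored sample, $B=G_\alpha(X_1,\dots,X_n)\ge B_u$ for all $u$ with $p_u\ge1-\alpha$.*

*Proof:* For fixed data, $B_{\mathbf U}$ has the law of $\sum D_iX_i$. Since $B_u$ is nonincreasing in each $u_i$, we have $\mathbf P(B_{\mathbf U}<B_u)\le1-p_u\le\alpha$. This proves the second claim. For the first we may assume $0<\mu<\infty$.

*Step 1: a change of time scale.* Let $\Lambda=-\log S$ and $g(s)=\inf\{x\ge0:\Lambda(x)\ge s\}$, so that $g(s)\le x$ exactly when $s\le\Lambda(x)$. Write $X_i=g(E_i)$, with $E_i$ IID standard exponential and independent of $C$. For a block, put
$$r(s)=\#\{i:\min(E_i,\Lambda(C_i))\ge s\},\qquad M(s)=\#\{i:\delta_i=1,\ E_i\le s\}-\int_0^sr.$$
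Given $C$, $M$ is a martingale with predictable variation $\int r$. Also $\nu(g(s))\le r(s)$.

Sorting tied uncensored observations by $E_i$ leaves $V$ unchanged and gives $R_i=r(E_i)$ whenever $\delta_i=1$. The function $J_x(s)=I_x(g(s))$ has integral $\sum_j\Lambda(x_j)$.

For a bounded predictable process $h\le1$ vanishing outside a fixed bounded interval, let
$$Z[h]=\prod_{i:\delta_i=1}(1-h(E_i))\,\exp\Big(\int hr\,ds\Big).$$
This is the final value of the bounded martingale solving $Z_s=1-\int_0^sZ_{-}h\,dM$. Thus $\mathbf E(Z[h]\mid C)=1$.

*Step 2: the expectation of $W_t$.* If some $S(x_j)=0$, then $V(x)=0$ almost surely. Otherwise take $h=\min(J_x/r,1)\mathbf 1\{r>0\}$. When $V(x)>0$ we have $J_x\le r$, and so $V(x)=Z[h]\prod_jS(x_j)$. Hence $\mathbf E(V(x)\mid C)\le\prod_jS(x_j)$, and integration gives
$$\mathbf E(W_t\mid C)\le\mu^t.\tag{1}$$

*Step 3: log-concavity in $t$.* Put $Y_{(0)}=0$. Let $w^{(i)}_t$ be the statistic $W_t$ for the sorted observations $i+1,\dots,b$, with time measured from $Y_{(i)}$. Then $w^{(b)}=(1,0,0,\dots)$ and $w^{(0)}=W$. Splitting the integral by the number $j$ of coordinates beyond $Y_{(i)}$ gives, with $R=b-i+1$,
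$$w^{(i-1)}_t=\mathbf 1\{t\le R\}\sum_{j=0}^t\binom tj\big(Y_{(i)}-Y_{(i-1)}\big)^{t-j}\Big(1-\frac{\delta_{(i)}j}{R}\Big)_+w^{(i)}_j.$$
(This recursion computes all the $W_t$ in $O(b^3)$ operations.)

Nonnegative log-concave sequences without internal zeros are closed under termwise products and, by Walkup's theorem [14], under binomial convolution. So $(W_t)$ is such a sequence.

*Step 4: coverage.* Condition on $C$ and $n_0$. The first $n_0$ variables remain independent, and their means, now those of $X$ truncated to $[0,C_i]$, are at most $\mu$. Thus (G1) settles the case $n_0\ge n/2$.

In the other case the last $n'$ variables are still IID copies of $X$. By (1) and (G1), $B_2>\mu$ has probability at most $\alpha-\alpha/k$.

For $B_1$, consider the independent sets
$$T_i=\{t\ge1:W^{(i)}_t>2k\mu^t/\alpha\},\qquad i=1,2.$$
They are intervals by Step 3. By (1), each contains any given $t$ with probability at most $\alpha/(2k)$. If $B_1>\mu$ they intersect, so one of them contains the least element of the other. By independence this has probability at most $\alpha/k$. $\square$

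## 3. Finite sample accuracy of the tunable family

From now on the $C_i$ are IID and $0<\mu<\infty$. Define
$$H(x)=\mathbf P(Y_1>x),\qquad m(x)=\int_x^\infty S,\qquad y(s)=e^{-s}\,\mathbf P(\Lambda(C_1)\ge s).$$
Then $\mathbf Er(s)=by(s)$ and $H(g(s))\le y(s)$. For $\tau\in[0,\infty]$, with $0/0=0$, let
$$a_\tau(s)=\big(m(g(s))-m(\tau)\big)_+,\qquad\sigma_\tau^2=\int_0^\infty\frac{a_\tau^2}{y}\,ds.$$
This is the usual variance formula for the Kaplan–Meier estimator of $\mu_\tau=\mathbf E\min(X,\tau)=\mu-m(\tau)$. The attainable accuracy is described by
$$\Delta(\epsilon)=\sup_x\frac{\epsilon\,m(x)}{\epsilon+H(x)}+\inf_\tau\big\{m(\tau)+\sqrt\epsilon\,\sigma_\tau\big\}.$$

Call $B'$ *rigorous* if it is a level $1-\alpha$ LCB for every distribution of $X$ under the given censoring law. The letter $A$ denotes absolute constants.

**Theorem 2.** *Let $\alpha\le1/4$, $L=\log(1/\alpha)$, $\epsilon=L/n$ and $\Delta=\Delta(\epsilon)$. For every rigorous $B'$,*
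$$\mathbf E(\mu-B')_+\ge\frac{\Delta}{112},\qquad\text{while}\qquad\mathbf E(\mu-B)_+\le A\Big(1+\frac{\log k}{L}\Big)\Delta.$$
*In particular, if $k\le1/\alpha$ then $\mathbf E(\mu-B)_+\le A\,\mathbf E(\mu-B')_+$.*

*Proof:* Write $\tau(\eta)=\inf\{x\ge0:H(x)\le\eta\}$.

*Step 1: the competitor.* Let $w=\mathbf E(\mu-B')_+$, assumed finite. Consider an alternative distribution of $X$ with mean $\mu'$. Suppose that the Kullback–Leibler divergence $\mathrm{KL}(\text{true}\,\|\,\text{alternative})$ for one observation is at most $\epsilon/4$. By data processing, $p=\mathbf P(B'>\mu')$ satisfies $pL-\log2\le L/4$. So $p\le3/4$, and
$$\mu-\mu'\le4w.\tag{2}$$

First multiply $S$ by $e^{-\theta}$ on $[x,\infty)$, where $x$ is not an atom of $C_1$ and $\theta=\epsilon/(4\epsilon+4H(x))$. The divergence is at most $\theta H(x)\le\epsilon/4$, and $\mu-\mu'\ge\theta m(x)/2$. By (2) and right continuity,
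$$\frac{\epsilon\,m(x)}{\epsilon+H(x)}\le32w\quad\text{for all }x.$$
In particular $w>0$ and $m(\tau(\epsilon))\le64w$.

Next change the hazard of the $E_i$ from $1$ to $1+f$, where
$$f=\lambda\,\frac{a_{\tau(\epsilon)}}y\,\mathbf 1_{[0,s_0]},\qquad\lambda=\frac{\epsilon}{32w},$$
and $s_0\le\infty$ is maximal subject to $\int f\le1$ and $\int f^2y\le\epsilon/2$. The divergence is at most $\int(f-\log(1+f))\,y\le\epsilon/4$. Since $1-e^{-u}\ge u/2$ on $[0,1]$,
$$\mu-\mu'=\int S(x)\Big(1-e^{-\int_0^{\Lambda(x)}f}\Big)dx\ \ge\ \frac12\int fa_\infty\ \ge\ \frac1{2\lambda}\int f^2y.\tag{3}$$
By (2), $\int f^2y\le8\lambda w=\epsilon/4$. Therefore either $s_0=\infty$ or $\int f=1$. In the latter case (2) and the equality in (3) give $m(g(s_0))\le8w$.

Take $\tau=\tau(\epsilon)$ in the former case and $\tau=\min(\tau(\epsilon),g(s_0))$ in the latter. Then $m(\tau)\le64w$ and $\sigma_\tau^2\le\lambda^{-2}\int f^2y\le256w^2/\epsilon$. Thus $\Delta\le(32+64+16)w$.

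*Step 2: a martingale below $W_t$.* Let $\Gamma$ be the empirical cdf of $b$ uniform variables. Since $\Gamma(u)/u$ is a reverse martingale, Doob's inequality and Chernoff's bound give the standard estimates
$$\mathbf P(\exists u\ge\eta:\Gamma(u)<u/2)\le e^{-b\eta/8},\qquad\mathbf P(\exists u:\Gamma(u)>Ku)\le1/K.\tag{4}$$

Fix a block of size $b$, a level $\eta>0$, and $\tau\le\tau(\eta)$ with $\mu_\tau>0$. Let $\mathcal G$ be the event that $\nu\ge bH/2$ wherever $H>\eta$, and $r\ge by/2$ wherever $y>\eta$. By (4), $\mathbf P(\mathcal G^c)\le2e^{-b\eta/8}$.

Call $x\in[0,\tau)^t$ *light* if $I_x\le bH/4$ everywhere. For light $x$ put
$$h_x=\frac{J_x}{r}\,\mathbf 1\{r\ge by/2\},\qquad Z_x=Z[h_x],\qquad v_x=\int\frac{2J_x^2}{by}\,ds.$$
Then $h_x\le1/2$ and $rh_x^2\le2J_x^2/(by)$. The identities
$$Z[h]^{-1}=Z\big[\tfrac{-h}{1-h}\big]\,e^{\int rh^2/(1-h)},\qquad Z[h]^2=Z[2h-h^2]\,e^{\int rh^2}$$
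yield
$$\mathbf EZ_x^{-1}\le e^{2v_x},\qquad\mathbf EZ_x^2\le e^{v_x}.\tag{5}$$
The same bounds hold for the martingale at intermediate times.

Where $J_x>0$ we have $y>\eta$. So on $\mathcal G$, $V(x)=Z_x\prod_jS(x_j)$ for all light $x$. Let $Q$ be the law under which the coordinates of $x$ are IID with density $S/\mu_\tau$ on $[0,\tau)$. For any nonrandom set $\mathcal X$ of light points with $Q(\mathcal X)>0$,
$$W_t\ge\mu_\tau^t\,Q(\mathcal X)\,\bar Z\quad\text{on }\mathcal G,\qquad\text{where }\bar Z=\mathbf E_Q(Z_x\mid\mathcal X).\tag{6}$$
Under $Q$ the counts $I_x(z)$ and $J_x(s)$ are binomial, with
$$\mathbf E_QI_x(z)\le t\,m(z)/\mu_\tau,\qquad\bar J(s):=\mathbf E_QJ_x(s)=t\,a_\tau(s)/\mu_\tau.$$

*Step 3: one large block.* By the definition of $\Delta$, we have $m\le\Delta(1+H/\epsilon)$, and some $\tau_0$ satisfies $m(\tau_0)+\sqrt\epsilon\,\sigma_{\tau_0}\le\Delta$. Put
$$t=\Big\lfloor\frac{L\mu}{256\Delta}\Big\rfloor.$$
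If $t=0$ or $n\le5$, then $\mu\le A\Delta$ and the theorem follows from $B\ge0$. Assume otherwise. We claim that for $n/8\le b\le n$, $K\ge1$ and $0<\gamma<1$,
$$\mathbf P\Big(\mu-(\gamma W_t)^{1/t}>A\Delta\Big(K+\frac{\log(1/\gamma)}L\Big)\Big)\le3e^{-K/64}.\tag{7}$$

Take $\eta=K\epsilon$ and $\tau=\min(\tau_0,\tau(\eta))$, so that $m(\tau)\le2K\Delta$. If $m(\tau)>\mu/2$ the claim is trivial, so assume $\mu_\tau\ge\mu/2$.

Let $\mathcal X=\{x\in[0,\tau)^t:I_x\le2\,\mathbf E_QI_x\text{ everywhere}\}$. By (4), $Q(\mathcal X)\ge1/2$. For $z<\tau$ we have $m(z)\le2\Delta H(z)/\epsilon$. Hence for $x\in\mathcal X$,
$$I_x(z)\le\frac{4t\,m(z)}\mu\le\frac{nH(z)}{32}\le\frac{bH(z)}4,\qquad v_x\le\frac{32\,t^2\sigma_\tau^2}{b\mu^2}\le\frac L2.$$
So these points are light, and (5) with Jensen's inequality gives $\mathbf E\bar Z^{-1}\le e^L$.

Outside an event of probability at most $e^{-K}+2e^{-K/64}$, both $\bar Z\ge e^{-L-K}$ and $\mathcal G$ hold. Then (6) gives
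$$\mu-(\gamma W_t)^{1/t}\le m(\tau)+\frac\mu t\big(\log(2/\gamma)+L+K\big).$$
Since $\mu/t\le512\Delta/L$, this proves (7).

*Step 4: the bound $B$.* Let $\mathcal F_K$ be the event $\mu-B>A\Delta(K+L^{-1}\log k)$, with $A$ large enough.

Given $n_0<n/2$, the two blocks of $B_1$ consist of IID observations and have size at least $n/8$. By (7), $\mathcal F_K$ has conditional probability at most $6e^{-K/64}$.

If $n_0=b\ge n/2$, then (G2) gives $B\ge(\alpha W_t)^{1/t}$ for the block of the first $b$ observations. Let $q=\mathbf P(\delta_1=0)$. For $b<n$, the event $n_0=b$ also requires the independent event $\delta_{b+1}=0$. Summing (7) over $b$,
$$\mathbf P(\mathcal F_K,\ n_0\ge n/2)\le3(1+nq)e^{-K/64}.$$
This probability is also at most $\mathbf P(n_0\ge n/2)\le e^{-nq/2}$. Use the first estimate if $nq\le K$ and the second otherwise. Altogether $\mathbf P(\mathcal F_K)\le(9+3K)e^{-K/64}$, and integration over $K$ finishes the proof. $\square$

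## 4. Asymptotical analysis

Write $a=a_\infty$, $\sigma=\sigma_\infty$ and $z_\alpha=\Phi^{-1}(1-\alpha)$. Let $M_i$ be the contribution of observation $i$ to $M$. When $\sigma<\infty$, the variables $\varphi_i=-\int(a/y)\,dM_i$ are IID with mean zero and variance $\sigma^2$. They are the influence values of the Kaplan–Meier mean, and equal $X_i-\mu$ when there is no censoring. Put
$$\rho(\eta)=\sup\{m(x)^2/H(x):H(x)\le\eta\}.$$

**Theorem 3.** *Suppose that $0<\sigma<\infty$ and that $\rho(\eta)\to0$ as $\eta\to0$. Let $k=k_n\to\infty$ slowly enough that $k^3/n\to0$ and $k^3\rho(2k^3/n)\to0$. Then*
$$B=\mu+\frac1n\sum_{i=1}^n\varphi_i-\frac{z_\alpha\sigma}{\sqrt n}+o_p(n^{-1/2}).\tag{8}$$
*For every sequence of rigorous bounds $B'$ and every $u>0$,*
$$\limsup_n\mathbf P\big(\sqrt n(\mu-B')\le u\big)\le\Phi(u/\sigma-z_\alpha)=\lim_n\mathbf P\big(\sqrt n(\mu-B)\le u\big).$$

The finiteness and tail conditions are nearly necessary. Suppose that some rigorous bound with $\alpha\le1/4$ has expected shortfall $O(n^{-1/2})$. By Theorem 2, $\Delta(L/n)=O(n^{-1/2})$. The first term of $\Delta$ then forces $\rho$ to be bounded, and the second forces $\sigma<\infty$ by Fatou's lemma.

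*Proof:* Since $m(\tau(\eta))^2\le\eta\rho(\eta)$, we have $\sigma_{\tau(\eta)}\to\sigma$ as $\eta\to0$.

*Step 1: competitors and $B_1$.* Fix $u'>u$ and $\tau=\tau(\eta)$ with $\sigma_\tau>0$. Give the $E_i$ the hazard $1+f/\sqrt n$, where $f=u'a_\tau/(\sigma_\tau^2y)$ is bounded and has bounded support. By the equality in (3), the mean falls by at least $(u'+o(1))/\sqrt n$. The log likelihood ratio is
$$n^{-1/2}\int f\,dM-\tfrac12\int f^2y+o_p(1),$$
which is asymptotically normal with variance $(u'/\sigma_\tau)^2$.

For large $n$, the event $B'\ge\mu-u/\sqrt n$ has probability at most $\alpha$ under this alternative. By the Neyman–Pearson lemma its true probability is at most $\Phi(u'/\sigma_\tau-z_\alpha)+o(1)$. Letting $u'\downarrow u$ and $\eta\downarrow0$ proves the inequality in the theorem.

The same argument applies to $B_1$, whose error probability $\alpha/k$ tends to zero. It shows that $\sqrt n(B_1-\mu)\to-\infty$ in probability.

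Suppose that $\mathbf P(\delta_1=0)>0$. Then $n_0$ is bounded in probability. It therefore suffices to prove (8) for $B_2$ computed after discarding a fixed number of observations. In that case $bk\sim n$ and $\omega:=t/\sqrt b\sim k^{-1/4}$.

*Step 2: expansion in one block.* Use (6) with $\eta=k^2/b$ and $\tau=\tau(\eta)$. By the assumption on $k$,
$$t\,m(\tau)\le\omega k\sqrt{\rho(\eta)}=o(\omega/\sqrt k).$$
Let $\mathcal X$ consist of the light points for which $d_x:=\int(J_x-\bar J)^2/(by)\le1$.

The hypothesis on $\rho$ gives $m=O(\sqrt H)$ and $a=O(\sqrt y)$ uniformly. Therefore $\mathbf E_QI_x\le O(\omega/k)\,bH$ on $[0,\tau)$. By (4), $x$ fails to be light with probability $O(\omega/k)$. Since $e^sy(s)$ is nonincreasing, $\int_{y>\eta}y^{-1/2}\le2\eta^{-1/2}$, and so
$$\mathbf E_Qd_x\le\int\frac{\bar J}{by}=O(\omega/k).$$
It follows that $Q(\mathcal X^c)=O(\omega/k)$. Moreover $v_x\le O(\omega^2)+4d_x$, so $v_x$ is bounded on $\mathcal X$ and $\mathbf E_Q(v_x\mid\mathcal X)=o(\omega)$.

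The martingale equation gives $Z_x-1+\int h_x\,dM=-\int(Z_--1)h_x\,dM$. By (5), this remainder has second moment at most $v_x(e^{v_x}-1)$, which is $O(v_x^2)$ on $\mathcal X$. By Minkowski's inequality,
$$\bar Z=1-\int\frac{\tilde J}{r}\,\mathbf 1\{r\ge by/2\}\,dM+o_{L^2}(\omega),\qquad\tilde J=\mathbf E_Q(J_x\mid\mathcal X).$$
Here $\tilde J/t\to a/\mu$ pointwise and $\tilde J/t=O(a)$. The squared $L^2$ distance of this integral from $\frac t{b\mu}\int(a/y)\,dM$ is
$$\omega^2\int\mathbf E\Big[\Big(\frac{b\tilde J}{tr}\mathbf 1\{r\ge by/2\}-\frac a{\mu y}\Big)^2\frac rb\Big]ds.$$
The integrand is $O(a^2/y)$ and tends to zero because $r/b\to y$. So the distance is $o(\omega)$.

Finally, $\mathbf EW_t/\mu^t\le1=\mathbf E\bar Z$ by (1). Together with (6) this gives
$$\mathbf E\Big|\frac{W_t}{\mu^t}-\bar Z\Big|\le2\,\mathbf E\Big(\bar Z-\frac{W_t}{\mu^t}\Big)_+\le2\Big(\frac{t\,m(\tau)}\mu+Q(\mathcal X^c)+\|\bar Z\|_2\,\mathbf P(\mathcal G^c)^{1/2}\Big).$$
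The right side is $o(\omega/\sqrt k)$, since $\|\bar Z\|_2=O(1)$ and $\mathbf P(\mathcal G^c)\le2e^{-k^2/8}$.

For block $i$ we thus have
$$W_t^{(i)}/\mu^t=1+(\omega/\mu)\zeta_i,\qquad\zeta_i=\xi_i+\chi_i+\chi_i'.$$
Here $\xi_i$ is $b^{-1/2}$ times the sum of the $\varphi$'s in the block, $\mathbf E\chi_i=0$, $\mathbf E\chi_i^2\to0$ and $\mathbf E|\chi_i'|=o(k^{-1/2})$.

*Step 3: combining the blocks.* The blocks are IID. The $\xi_i^2$ are uniformly integrable, by the central limit theorem and $\mathbf E\xi_i^2=\sigma^2$. Represent the zero that carries the weight $D_0$ by $\zeta_0=-\mu/\omega=o(\sqrt k)$. Then
$$\bar\zeta:=\frac1{k+1}\sum_{i=0}^k\zeta_i=\frac1k\sum_{i=1}^k\xi_i+o_p(k^{-1/2}),\qquad\frac1k\sum_{i=0}^k\zeta_i^2\to_p\sigma^2,\qquad\max_i|\zeta_i|=o_p(\sqrt k).$$
Write $D_i=E_i'/\sum_jE_j'$ with fresh standard exponentials, so that
$$\sum_iD_i\zeta_i-\bar\zeta=\frac{\sum_i(E_i'-1)(\zeta_i-\bar\zeta)}{\sum_iE_i'}.$$
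By Lindeberg's theorem, applied conditionally on the data, the $(\alpha-\alpha/k)$-quantile of $\sum D_i\zeta_i$ is
$$\kappa=\bar\zeta-(z_\alpha\sigma+o_p(1))/\sqrt k.$$
Hence $B_2=\mu(1+\omega\kappa/\mu)^{1/t}=\mu+b^{-1/2}\kappa\,(1+o_p(1))$. Only $o(n)$ observations lie outside the blocks, so (8) follows.

If $\mathbf P(\delta_1=0)=0$, then $B=G_\alpha(X_1,\dots,X_n)$. The same quantile calculation, with $\zeta_i=X_i-\mu$ and $\zeta_0=-\mu$, gives (8). $\square$

## 5. Application to exponential lifetimes

Let $X$ be standard exponential and let the censoring times be exponential with rate $\beta>0$. Gaffke's bound applied to the $Y_i$ converges to $1/(1+\beta)$, whereas $\mu=1$. Gat's bounds are no larger.

Here $m(x)=e^{-x}$, $H(x)=e^{-(1+\beta)x}$ and
$$\sigma_\tau^2=\int_0^\tau(e^{-s}-e^{-\tau})^2e^{(1+\beta)s}\,ds.$$
For fixed $\alpha\le1/4$ and $k$, Theorem 2 gives the following orders for the expected shortfall of $B$.

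| Censoring rate | Expected shortfall |
|---|---|
| $\beta<1$ | $n^{-1/2}$ |
| $\beta=1$ | $(n^{-1}\log n)^{1/2}$ |
| $\beta>1$ | $n^{-1/(1+\beta)}$ |

No rigorous bound improves on these orders, and $B$ attains them without knowledge of $\beta$.

For $\beta<1$ we have $\sigma^2=1/(1-\beta)$ and $\rho(\eta)=\eta^{(1-\beta)/(1+\beta)}$ for $\eta\le1$. Theorem 3 then applies with $k=\lceil\log^2n\rceil$. For $\beta\ge1$ the variance $\sigma^2$ is infinite, so the usual root-$n$ normal theory is unavailable.

## 6. Further research

The bound $B$ depends on the order in which the observations are listed, and the constant in Theorem 2 is large. A symmetric construction would be preferable. One candidate is a quantile of the Kaplan–Meier mean under Dirichlet weights with a suitable added observation, but we have not proved such a bound valid.

The exact limit in Theorem 3 requires $k\to\infty$. This lets the factor in Theorem 2 grow, although as slowly as one wishes. We do not know whether a single bound can have both the exact limit and an absolute constant.

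## References

1. T. W. Anderson. Confidence limits for the expected value of an arbitrary bounded random variable with a continuous distribution function. *Bull. Int. Statist. Inst.* 43, 1969.
2. D. Bitouzé, B. Laurent and P. Massart. A Dvoretzky–Kiefer–Wolfowitz type inequality for the Kaplan–Meier estimator. *Ann. Inst. H. Poincaré Probab. Statist.* 35, 1999.
3. T. T. Cai, M. G. Low and Y. Xia. Adaptive confidence intervals for regression functions under shape constraints. *Ann. Statist.* 41, 2013.
4. D. L. Donoho and R. C. Liu. Geometrizing rates of convergence, II. *Ann. Statist.* 19, 1991.
5. M. P. Fay, E. H. Brittain and M. A. Proschan. Pointwise confidence intervals for a survival distribution with small samples or heavy censoring. *Biostatistics* 14, 2013.
6. N. Gaffke. Three test statistics for a nonparametric one-sided hypothesis on the mean of a nonnegative variable. *Math. Methods Statist.* 14, 2005.
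7. Y. Gat. A rigorous lower confidence bound for the expectation of a positive random variable. arXiv:0810.1374, 2008.
8. R. D. Gill. Large sample behaviour of the product-limit estimator on the whole line. *Ann. Statist.* 11, 1983.
9. B. Hultberg, D. Zachariah and A. H. Ribeiro. Anytime valid confidence bands for distribution functions. arXiv:2610.36149, 2026.
10. E. Learned-Miller and P. S. Thomas. A new confidence interval for the mean of a bounded random variable. arXiv:1905.06208, 2019.
11. J. Ming, A. Ramdas, Y. Shen, R. Wang and I. Waudby-Smith. A triply efficient finite-sample confidence interval for bounded means. arXiv:2607.18661, 2026.
12. A. Ramdas and D. Martinez-Taboada. Gaussian-efficient nonasymptotic confidence sets for unbounded means. arXiv:2610.42058, 2026.
13. N. Vlassis and P. S. Thomas. An exact distribution-free test for means of nonnegative random variables. Preprint, 2026.
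14. D. W. Walkup. Pólya sequences, binomial convolution and the union of random sets. *J. Appl. Probab.* 13, 1976.
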